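# A sharp computational threshold for semi-random diagonal quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Ye studied random diagonal QCQPs on a ball, with $n$ variables and a fixed number $m$ of further constraints. They showed that the Shor relaxation is exact with high probability under an angle condition with parameter $\theta$. We consider their model with random unit vectors of quadratic coefficients, while an adversary chooses the right-hand sides and, subject to the angle condition, the linear terms. Exactness persists up to $m=(1-\varepsilon)m^*$, where $m^*=\log n/\log(1/\sin\theta)$. Our main result is that, under the randomized exponential time hypothesis, no polynomial-time algorithm succeeds at $m=(1+\varepsilon)m^*$, even with inverse-polynomial tolerance. For regularly growing, polylogarithmic $m\ge(1+\varepsilon)m^*$, our lower bound is $2^{\Omega(m\log\log n)}$, and we give an algorithm that matches it.

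## 1 Introduction

This note determines how far the number of constraints can grow in the theorem of Burer and Ye [2], even if the semidefinite relaxation is replaced by an arbitrary efficient algorithm. The theorem concerns the diagonal quadratically constrained quadratic program (QCQP)

$$\min\Big\{t:\ \sum_{j=1}^n (x_j^2f_j+2x_jd_j)\le \binom tb,\quad x^Tx\le\rho^2\Big\},\tag{1}$$

where $f_j,d_j\in\mathbb R^{1+m}$ have coordinates numbered $0,\dots,m$. The Shor relaxation replaces $x_j^2$ by $X_{jj}$, where $X\succeq xx^T$.

### 1.1 The model and the main result

Fix $\theta\in(0,\pi/2)$, and generate (1) in three steps:

- draw $\phi_1,\dots,\phi_n$ independently and uniformly from the unit sphere, and obtain $f_j$ by truncating each coordinate of $\phi_j$ toward zero after $\lceil12\log_2n\rceil$ binary digits;
- choose any $d_j$ satisfying the *angle condition* $|d_j^Tf_j|>\sin\theta\,\|d_j\|\|f_j\|$;
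- choose any $b$ and $\rho>0$.

We call $(d,b,\rho)$ a *completion* of $f=(f_1,\dots,f_n)$. It may depend on all of $f$. In [2] the $d_j$ are described as independent and random, but no distribution is prescribed, and the proof uses only their angles. That proof also normalizes the $f_j$ by rescaling the variables. Since rescaling deforms the ball, we make the normalization part of the model. Truncation serves only to make the input finite. We always have $m\le n$, so $\|f_j\|\le1$ and $\|f_j-\phi_j\|\le n^{-10}$.

Given rational data, a level $t$, and a tolerance $\zeta\in(0,1)$, the task is to distinguish two cases:

- *yes*: some $x$ satisfies the $m+2$ inequalities in (1);
- *no*: no $x$ does, even after every right-hand side is increased by $\zeta$.

The *height* of an input is the maximum of $n$, $1/\zeta$, the encoding length, and the absolute values of the data. Given a constant $C$, an algorithm *succeeds* if, for all large $n$ and with probability at least $9/10$ over $f$, it answers correctly for every completion, level, and tolerance of height at most $n^C$. A randomized algorithm may err with probability $1/10$ on each input.

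The randomized exponential time hypothesis (rETH; see [3]) states that 3-SAT with $N$ variables has no bounded-error algorithm with running time $2^{o(N)}$. Define

$$m^*:=\frac{\log n}{\log(1/\sin\theta)}.$$

**Theorem 1** *Fix $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that the following holds for every sufficiently large constant $C$. Let $m=m(n)\ge1$ be nondecreasing and computable in time $n^{O(1)}$, with $m(n+1)=O(m(n))$.*

*(a) If $m\le(1-\varepsilon)m^*$, then the Shor relaxation succeeds in polynomial time.*

*(b) If $(1+\varepsilon)m^*\le m\le n^\delta$ and rETH holds, then no algorithm succeeds in time $2^{o(m\log(\log n/\log m))}$. In particular, none succeeds in polynomial time.*

*(c) In the range of (b), a deterministic algorithm succeeds in time $2^{O(m\log m)}$.*

For polylogarithmic $m$, parts (b) and (c) match at $2^{\Theta(m\log\log n)}$. In particular, as $m=\Theta(\log n)$ crosses $m^*$, the complexity jumps from polynomial to $n^{\Theta(\log\log n)}$. Under rETH, then, no polynomial-time method handles more constraints than the Shor relaxation in this model, to leading order.

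### 1.2 Earlier work

Part (a) is a quantitative form of the covering argument in [2], included to locate the threshold. The contributions are (b) and (c).

Following [1], further exactness conditions were given by Locatelli [8] and by Wang and Kılınç-Karzan [11]. The latter also prove a perturbed form of exactness, for fixed $m$, with random quadratic terms and adversarial linear terms. For arbitrary data, the algorithm of Grigoriev and Pasechnik [5] takes $n^{O(m)}$ operations, and we use it as a subroutine. We know of no earlier computational lower bound for QCQPs with random quadratic terms. The closest result in spirit is the threshold of Feige and Kilian [4] for independent sets in semi-random graphs.

The difficulty in (b) is that a reduction cannot design the quadratic terms. A face of $\operatorname{conv}\{f_j\}$ supplies $O(m)$ variables that can be controlled by linear algebra. But a QCQP in $O(m)$ variables takes only $2^{O(m)}$ operations, which is polynomial near $m^*$. We therefore use the face only to create one concave term, and we encode the hard problem in the linear coefficients of the other variables.

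Two ingredients are borrowed. Packing Boolean variables into larger domains is standard for slightly superexponential lower bounds [9]. Positive cubature on random nodes is studied in [6, 10], and we use least-squares weights as in [10].

Throughout, $n$ is large, and constants may depend on $\theta$ and $\varepsilon$.

## 2 A geometric condition implying hardness

In this section $f$ is fixed and $m$ is large. We are given integers $2\le k\le K\le m$ and an even integer $D$ with

$$12\le D\le m,\qquad m^{D^2}\le n.\tag{2}$$

Then $\Delta:=(m+2)^D\le n^{1/10}$. Define

$$g_j:=(f_{0j},\dots,f_{K-1,j})^T\in\mathbb R^K,\qquad h_j:=\binom{g_j}1\in\mathbb R^{K+1}.\tag{$\dagger$}$$

We identify $\mathbb R^K$ with the vectors in $\mathbb R^{K+1}$ whose last coordinate vanishes. Let $e_0$ be the unit vector of the objective coordinate, $\mathbf 1$ the all-ones vector, and $\bar g_j:=g_j-f_{0j}e_0$.

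Let $\mathcal P$ be the space of polynomials of degree at most $D$ on $\mathbb R^K$, and let $\|p\|$ be the maximum of $|p|$ on the unit ball. Kellogg's inequality [7] bounds directional derivatives:

$$\|\partial_up\|\le D^2\|u\|\,\|p\|\qquad\forall\,p\in\mathcal P.\tag{3}$$

Our condition has three parts.

**(G1)** For a constant $\theta_1\in(\theta,\pi/2)$, every $j$ satisfies $\|g_j\|\le\cos\theta_1$.

**(G2)** There is a rational $\gamma\in[m^{-2},m]^K$ such that $1+\gamma^Tg_j\ge0$ for all $j$, with equality for at least $k+2$ indices. The set $I:=\{j:1+\gamma^Tg_j<m^{-4}\}$ has at most $K-k-2$ elements. The matrix with columns $\bar g_j$, $j\in I$, has least singular value at least $n^{-3}$.

**(G3)** There is an orthogonally invariant probability measure $\pi$ on the unit ball with the following property. For every linear functional $\mathcal L$ on $\mathcal P$ satisfying $|\mathcal Lp|\le\|p\|$, there are $\omega_j\ge0$ such that

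$$\sum_{j\le n/2}\omega_jp(g_j)=4\Delta\,\mathbb E_\pi p+\mathcal Lp\qquad\forall\,p\in\mathcal P.$$

**Lemma 1** *Suppose (G1)–(G3) hold. Let $P$ be a nonnegative form of degree $D$ in $k$ variables, with rational coefficients whose absolute values sum to at most 1. Given $f$, $\gamma$, and $P$ of encoding length $n^{O(1)}$, one can construct in time $n^{O(1)}$ a completion, level, and tolerance of height $n^{O(1)}$ such that:*

- *problem (1) is strictly feasible;*
- *the answer is yes if $P$ has a zero on the unit sphere;*
- *the answer is no if $P\ge m^{-5D}$ on the unit sphere.*

*Proof* Put $\lambda:=(\gamma,1)/\gamma_0$, $r(g):=(1+\gamma^Tg)/\gamma_0$, and $r_j:=r(g_j)=\lambda^Th_j$. The entries of $\lambda$ lie in $[m^{-3},m^3]$. We have $0\le r_j\le m^4$ for all $j$, and $r_j\ge m^{-5}$ for $j\notin I$.

By (G2), there is a rational $k$-dimensional subspace $T\subseteq\mathbb R^K$ orthogonal to $e_0$, to $\gamma$, and to all $g_j$ with $j\in I$. Choose an orthogonal rational basis $\tau_1,\dots,\tau_k$ with norms in $[1,2]$, and set

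$$\tilde P(\tau):=P(\tau_1^T\tau,\dots,\tau_k^T\tau).$$

The minimum of $\tilde P$ on the unit sphere of $T$ is zero in the first case of the lemma and at least $m^{-5D}$ in the second.

*Step 1: representing $P$ by a sum of reciprocals.* Consider the functional

$$\mathcal Lp:=-\frac1{D!}P(\partial_{\tau_1},\dots,\partial_{\tau_k})\,p.$$

By (3), $|\mathcal Lp|\le(2D^2)^D\|p\|$. Since $r$ is constant along $T$, the value of $\mathcal L$ at $(\tau^Tg)^sr(g)^{D-s}$ is $0$ for $s<D$ and $-\tilde P(\tau)$ for $s=D$. The $\pi$-expectation of this polynomial is the same for all unit $\tau\in T$, because $T\perp\gamma$. In particular, it vanishes for odd $s$.

Apply (G3) to $\mathcal L/(2D^2)^D$ and rescale. We obtain $\omega\ge0$, supported on $j\le n/2$, with $\sum_j\omega_j\le m^{O(D)}$ and

$$\sum_j\omega_j(\tau^Tg_j)^sr_j^{D-s}=\begin{cases}C_s\|\tau\|^s,&0\le s<D,\\ C_D\|\tau\|^D-\tilde P(\tau),&s=D,\end{cases}\tag{4}$$

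for all $\tau\in T$. Here the $C_s$ are scalars that vanish for odd $s$. Indices in $I$ affect only $C_0$, so we may also require $\omega_j=0$ on $I$.

Comparing coefficients turns (4) into at most $(k+1)^D\le n$ rational linear equations in $\omega$ and the $C_s$. Linear programming therefore finds a rational solution with the stated support and bound.

Set

$$\eta:=\frac{m^{-5D-7}}{1+\sum_j\omega_j},\qquad G:=m^{-5D}\eta^D,\qquad \bar C:=\sum_{s=0}^DC_s\eta^s.$$

By (2), $G\ge n^{-O(1)}$. For unit $\tau\in T$, define

$$F(\tau):=\sum_{j\notin I}\frac{\omega_jr_j^{D+1}}{r_j+\eta\tau^Tg_j}.$$

Every denominator is at least $m^{-5}/2$. Combining (4) with the identity

$$\frac{r^{D+1}}{r+a}=\sum_{s=0}^D(-a)^sr^{D-s}+\frac{(-a)^{D+1}}{r+a}$$

gives

$$|F(\tau)-\bar C+\eta^D\tilde P(\tau)|\le2m^5\eta^{D+1}\sum_j\omega_j\le G/10.$$

Thus $F^*:=\max_\tau F(\tau)$ satisfies

$$F^*\ge\bar C-G/10\ \text{ in the first case},\qquad F^*\le\bar C-9G/10\ \text{ in the second}.\tag{5}$$

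*Step 2: a QCQP that computes $F^*$.* Choose distinct indices $j_1,\dots,j_k,j_+,j_*$ with $r_j=0$, and abbreviate $h_+:=h_{j_+}$ and $h_*:=h_{j_*}$. By (G2), there is $\sigma\in\operatorname{span}\{\bar g_j:j\in I\}$ of norm $n^{O(1)}$ with

$$\sigma^Tg_{j_i}=-\|\tau_i\|^2,\qquad\sigma^Tg_{j_+}=1,\qquad\sigma^Tg_j=0\ \text{ for all other }j\in I.$$

Note that $\sigma_0=0$ and $\sigma\perp T$. Let $\Pi$ be the orthogonal projection onto $T$, and define $\Phi(y):=(\lambda^Ty,\sigma^Ty,\Pi y)$ on $\mathbb R^{K+1}$. Then

$$\Phi(e_0)=(1,0,0),\quad\Phi(h_+)=(0,1,0),\quad\Phi(h_*)=0,\quad\Phi(\tau)=(0,0,\tau)\ \ \forall\,\tau\in T.$$

Choose an orthogonal rational basis $\{u_j:j\in A\}$ of $\ker\Phi\cap\mathbb R^K$ with norms in $[1,2]$. Here $A$ is any set of the right size consisting of indices $j>n/2$ outside $I$. Since $h_*$ has last coordinate 1, these vectors and $h_*$ span $\ker\Phi$.

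Let $M$ be a sufficiently large constant power of $n$. For the rest of the proof, $\hat O(\cdot)$ hides a factor $n^{O(1)}$ independent of $M$. Choose rational $w_j$ with $|w_j^2-\omega_jr_j^{D+1}|\le1/M$, taking $w_j=0$ on $I\cup A$. Define

$$\ell_j:=\begin{cases}-\tau_i/(2M),&j=j_i,\\-\eta e_0/(2M),&j=j_+,\\ M^3u_j/2,&j\in A,\\-w_je_0,&\text{otherwise},\end{cases}\qquad q(x):=\sum_j(x_j^2h_j+2x_j\ell_j).$$

With $z:=\sum_ix_{j_i}\tau_i$ and $v:=x_{j_+}$, the components of $\Phi(q(x))$ are

$$\begin{aligned}\lambda^Tq(x)&=\sum_j(r_jx_j^2-2w_jx_j)-\eta v/M,\\ \sigma^Tq(x)&=\sum_{j\notin I}(\sigma^Tg_j)x_j^2+v^2-\|z\|^2,\\ \Pi q(x)&=\sum_{j\notin I}x_j^2\,\Pi g_j-z/M.\end{aligned}\tag{6}$$

Put $\beta:=Sh_++M^3h_*$, where the positive integer $S=\hat O(1)$ is fixed in Step 4. We show that the least $\xi$ for which

$$q(x)\le\beta+\xi e_0\tag{$\ddagger$}$$

is feasible equals $-F^*+\hat O(1/M)$, even with tolerance $1/M$.

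*Step 3: the lower estimate.* Suppose $q(x)\le\beta+\xi e_0+\mathbf 1/M$. Choose a unit $\tau\in T$ with $\tau^Tz=-\|z\|$, and set

$$\nu:=\frac{\eta}{M(1+|v|+\|z\|)},\qquad\lambda':=\lambda+\eta\tau+\nu\sigma.$$

Then $\lambda'>0$, $\lambda'_0=1$, and $\lambda'^T\beta=\nu S$. Hence $\lambda'^Tq(x)\le\xi+\hat O(1/M)$. On the other hand, (6) gives

$$\lambda'^Tq(x)\ge\sum_{j\notin I}\big[(r_j+\eta\tau^Tg_j+\nu\sigma^Tg_j)x_j^2-2w_jx_j\big]+\frac\eta M(\|z\|-v)+\nu(v^2-\|z\|^2).$$

Minimizing each summand over $x_j$ shows that the sum is at least $-F(\tau)-\hat O(1/M)$. The other two terms add up to

$$\frac\eta M(|v|-v)-\nu(|v|-\|z\|)\ge-\frac\eta M.$$

Therefore $\xi\ge-F^*-\hat O(1/M)$.

*Step 4: the upper estimate.* Let $\tau$ maximize $F$. Set $x_j:=w_j/(r_j+\eta\tau^Tg_j)$ for $j\notin I$. These values are $\hat O(1)$ and vanish on $A$. Next set

$$z:=M\sum_{j\notin I}x_j^2\,\Pi g_j+\Pi\mathbf 1,\qquad v:=\Big(\|z\|^2+S-\frac{\sigma^T\mathbf 1}M-\sum_{j\notin I}(\sigma^Tg_j)x_j^2\Big)^{1/2},$$

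and let the remaining variables be zero. We fix $S=\hat O(1)$, independently of $\tau$, large enough that $v\ge\|z\|$.

Let $\xi:=\lambda^Tq(x)+\lambda^T\mathbf 1/M$. Since $-v\le\tau^Tz$,

$$\xi\le\sum_{j\notin I}\big[(r_j+\eta\tau^Tg_j)x_j^2-2w_jx_j\big]+\hat O(1/M)=-F^*+\hat O(1/M).$$

By (6), the vector $y:=Sh_++\xi e_0-\mathbf 1/M-q(x)$ lies in $\ker\Phi$. Its norm is $\hat O(M^2)$, so

$$y=\alpha_*h_*+\sum_{j\in A}\alpha_ju_j$$

with coefficients $\hat O(M^2)$. Now change $x_{j_*}$ to $(M^3+\alpha_*)^{1/2}$, and change $x_j$ to $\alpha_j/M^3$ for $j\in A$. This adds $M^3h_*+y+\sum_{j\in A}x_j^2h_j$ to $q(x)$. The new point therefore satisfies

$$q(x)=\beta+\xi e_0-\mathbf 1/M+\hat O(M^{-2}),$$

and so $(\ddagger)$ holds strictly.

*Step 5: the angle condition.* Write $f_j=(g_j,f_j')$ and set $d_j:=(\ell_j,M^4f_j')$, viewing $\ell_j$ in $\mathbb R^K$. We have $\|\ell_j\|\le M^3$, and (G1) gives $\|f_j'\|\ge\sin\theta_1-o(1)$. Hence

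$$\frac{d_j^Tf_j}{\|d_j\|\|f_j\|}\ge\sin\theta_1-o(1)>\sin\theta.$$

Take $\rho^2:=\beta_K$ and $b_i:=\beta_i$ for $1\le i<K$. For $i\ge K$, take $b_i:=2\rho^2+\sum_jd_{ij}^2+1$, so that these constraints hold strictly on the whole ball. Then (1) is equivalent to minimizing $t=\beta_0+\xi$ subject to $(\ddagger)$, and Step 4 gives a strictly feasible point. By (5) and Steps 3–4, the level $t:=\beta_0-\bar C+G/2$ and the tolerance $\zeta:=1/M$ have the required properties. $\square$

We next supply the hard forms.

**Lemma 2** *Let $L\ge4$ be a power of two and $D=3L$. From a 3-CNF formula with at most $(k-1)\log_2L$ variables, one can construct in time $n^{O(1)}$ a form $P$ as in Lemma 1. It has a zero on the unit sphere if the formula is satisfiable, and is at least $m^{-5D}$ there otherwise.*

*Proof* Assume that the clauses are distinct and have exactly three literals, possibly repeated. Split the Boolean variables into $k-1$ blocks of $\log_2L$ bits, and identify the assignments of a block with $\{0,\dots,L-1\}$. Use real variables $u_0,\dots,u_{k-1}$. For a literal $e$ in block $i$, let $Z_e$ be the product of $u_i-au_0$ over the $L/2$ assignments $a$ that make $e$ true. Define

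$$P_0(u):=\|u\|^L\sum_{i=1}^{k-1}\prod_{a=0}^{L-1}(u_i-au_0)^2+\sum_{\text{clauses }e\vee e'\vee e''}(Z_eZ_{e'}Z_{e''})^2.$$

This is a nonnegative form of degree $D$. A satisfying assignment $(a_i)$ gives the zero $(1,a_1,\dots,a_{k-1})$.

Now suppose the formula is unsatisfiable. Let $\|u\|=1$ and $h:=1/(4kL)$. If some $i$ has $|u_i-au_0|\ge h$ for all $a$, then $P_0(u)\ge h^D$. Otherwise, choose $a_i$ with $|u_i-a_iu_0|<h$ for each $i$. Then $|u_0|\ge2h$, since otherwise every coordinate would be smaller than $1/(2k)$ in absolute value. Hence $|u_i-au_0|\ge h$ for all $a\ne a_i$. A clause violated by $(a_i)$ then contributes at least $h^D$.

There are at most $(2kL)^3$ clauses, so the absolute values of the coefficients of $P_0$ sum to at most $2(kL^2)^D$. Dividing by this number gives $P$, with lower bound $(8k^2L^3)^{-D}\ge m^{-5D}$. Expanding $P$ takes time $m^{O(D)}=n^{O(1)}$. $\square$

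## 3 Random diagonal QCQPs

Let $Y$ be one coordinate of a uniform unit vector in $\mathbb R^{1+m}$. We need two elementary estimates. First, for $0\le\vartheta\le\pi/2$,

$$\frac{\sin^m\vartheta}{\pi m}\le\operatorname{Prob}(Y\ge\cos\vartheta)=\frac{\int_0^\vartheta\sin^{m-1}u\,du}{\int_0^\pi\sin^{m-1}u\,du}\le\sin^m\vartheta.\tag{7}$$

For the lower bound, insert $\cos u$ in the numerator. For the upper bound, substitute $\sin u=s\sin\vartheta$.

Second, fix $s_0<1$. For large $m$, $|s|\le s_0$, and $0<h\le1/m$,

$$\operatorname{Prob}(|Y-s|\le h)\le O(mh)\operatorname{Prob}(Y>s+h).\tag{8}$$

Indeed, the density of $Y$ is proportional to $(1-y^2)^{(m-2)/2}$, which varies by a bounded factor on $[s-1/m,s+2/m]$.

**Lemma 3** *There is a constant $\delta_1>0$ with the following property. Suppose $m\ge(1+\varepsilon)m^*$, $k=\lfloor\delta_1m\rfloor$, and (2) holds. Then, for an explicit $K\le m$, conditions (G1)–(G3) hold with probability tending to 1, and $\gamma$ can be found by linear programming.*

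*Proof* Let $a:=\sqrt{(\log n)/m}$, which is bounded. Fix a rational $c\in(0,1/4]$ with $4c^2a^2\le1/2$, and set

$$K':=\lceil64(k+2)/c^2\rceil,\qquad K:=8K'.$$

By taking $\delta_1$ small and rational, we make $K/m$ as small as needed. Note that (2) gives $m\le n^{1/144}$. Let $\hat g_j$ consist of the first $K$ coordinates of $\phi_j$.

*Condition (G1).* Choose $\theta<\theta_1<\theta_2$ so close to $\theta$ that $m\log(1/\sin\theta_2)\ge(1+\varepsilon/2)\log n$. Then $n\sin^m\theta_2\le e^{-\Omega(m)}$.

There is a net of $e^{O(K)}$ unit vectors in $\mathbb R^K$ such that any vector longer than $\cos\theta_1$ has inner product at least $\cos\theta_2$ with one of them. By (7), the probability that some $\|\hat g_j\|$ exceeds $\cos\theta_1$ is at most $e^{O(K)-\Omega(m)}=o(1)$. Finally, $\|g_j\|\le\|\hat g_j\|$.

*Condition (G2): finding $\gamma$.* With probability tending to 1,

$$\Big|\sum_{i<K'}g_{ij}\Big|\le2a\sqrt{K'}\quad\forall\,j,\qquad\min_ju^Tg_j\le-ca\quad\forall\text{ unit }u\in\mathbb R^K.\tag{9}$$

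The first assertion follows from a union bound, since (7) gives $\operatorname{Prob}(Y\ge s)\le e^{-ms^2/2}$. For the second, (7) gives

$$\operatorname{Prob}(Y\ge2ca)\ge n^{-1/4}/(\pi m)\ge n^{-1/2}.$$

A union bound over a $1/n$-net then bounds the failure probability by $(3n)^Ke^{-\sqrt n}$. The net and truncation errors are $o(a)$.

Consider the polyhedron

$$\{\gamma:\ \gamma_i\ge m^{-2}\ (i<K'),\quad\gamma_i=m^{-2}\ (i\ge K'),\quad1+\gamma^Tg_j\ge0\ \ \forall\,j\}.$$

By (9), its points have norm at most $1/(ca)\le m$, and it contains the point whose first $K'$ coordinates equal $1/(4a\sqrt{K'})$. Let $\gamma$ be a vertex maximizing $\sum_{i<K'}\gamma_i$, and suppose that $s$ of its coordinates exceed $m^{-2}$. By Cauchy–Schwarz,

$$\frac{\sqrt{K'}}{4a}\le\frac{K'}{m^2}+\frac{\sqrt s}{ca},$$

so $s\ge c^2K'/64\ge k+2$. At least $K'$ inequalities are active at a vertex, and only $K'-s$ of them are coordinate bounds. Thus $1+\gamma^Tg_j=0$ for at least $k+2$ indices.

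*Condition (G2): the size of $I$.* Take an $m^{-4}$-net, with at most $(3m^5)^{K'}$ points, of the vectors of norm at most $m$ whose last $K-K'$ coordinates equal $m^{-2}$. If $|I|\ge2K'$, then some net point $\gamma'$ satisfies

$$1+\gamma'^T\hat g_j\ge-3m^{-4}\ \text{ for all }j,\qquad|1+\gamma'^T\hat g_j|\le3m^{-4}\ \text{ for }2K'\text{ indices}.\tag{10}$$

Since all $\|\hat g_j\|\le\cos\theta_1$ with probability tending to 1, we need only consider net points with $1/\|\gamma'\|\le(1+\cos\theta_1)/2$.

Fix one. Let $p_0$ be the probability that $|1+\gamma'^T\hat g_j|\le3m^{-4}$, and let $p_1$ be the probability that $1+\gamma'^T\hat g_j<-3m^{-4}$. By (8), $p_0/p_1=O(m^{-3})$. So (10) has probability at most

$$\frac{(np_0)^{2K'}}{(2K')!}\,e^{-np_1/2}\le(2p_0/p_1)^{2K'}=\big(O(m^{-6})\big)^{K'}.$$

The sum over the net is $o(1)$. Hence $|I|<2K'\le K-k-2$ with probability tending to 1.

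*Condition (G2): conditioning.* Suppose some $2K'$ of the $\bar g_j$ have least singular value below $n^{-3}$. Then one of their untruncated versions is within $n^{-2}$ of the span of the others. That span has codimension at least $4K'$ in $e_0^\perp\cap\mathbb R^K$.

The projection of $\phi_j$ onto a fixed $4K'$-dimensional subspace has density at most $((m+1)/2\pi)^{2K'}$. Its norm is therefore at most $n^{-2}$ with probability at most $(\sqrt m\,n^{-2})^{4K'}$. Conditioning on the other vectors and summing over the at most $2K'n^{2K'}$ choices gives $o(1)$.

*Condition (G3).* Let $\pi$ be the law of $\hat g_j$, and let $\psi$ be a vector whose entries form an orthonormal basis of $\mathcal P$ in $L^2(\pi)$.

The polynomials of degree at most $D$ on the sphere of $\mathbb R^{1+m}$ form a rotation-invariant space of dimension at most $\Delta$. The squares of an orthonormal basis of that space sum to its dimension at every point. Consequently $\|p\|^2\le\Delta\,\mathbb E_\pi p^2$ for $p\in\mathcal P$. Thus $\|\psi(g)\|\le\sqrt\Delta$ on the unit ball, and by (3), $\psi$ is $D^2\sqrt\Delta$-Lipschitz there.

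Let $n':=\lfloor n/2\rfloor$, and let $\bar\psi$ and $\Gamma$ be the averages of $\psi(g_j)$ and $\psi(g_j)\psi(g_j)^T$ over $j\le n'$. Before truncation, their mean squared deviations from $\mathbb E_\pi\psi$ and from the identity matrix are at most $\Delta/n'$ and $\Delta^2/n'$, in the Euclidean and Frobenius norms. Since $\Delta\le n^{1/10}$, both deviations, including truncation errors, are at most $n^{-1/3}$ with probability tending to 1.

On this event, take any $\mathcal L$ as in (G3). Then $\|\mathcal L\psi\|\le\sqrt\Delta$. Set

$$y:=\mathbb E_\pi\psi+\frac{\mathcal L\psi}{4\Delta},\qquad\omega_j:=\frac{4\Delta}{n'}\Big(1+\psi(g_j)^T\Gamma^{-1}(y-\bar\psi)\Big).$$

We have $\sum_j\omega_j\psi(g_j)=4\Delta y$, which is the required identity. The weights are positive because

$$|\psi(g_j)^T\Gamma^{-1}(y-\bar\psi)|\le2\sqrt\Delta\Big(\frac1{4\sqrt\Delta}+n^{-1/3}\Big)<1.\qquad\square$$

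We can now state the reduction, which needs no complexity hypothesis.

**Theorem 2** *Fix $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1)$. There are constants $\delta,C>0$ and a deterministic polynomial-time algorithm with the following property. Let $(1+\varepsilon)m^*\le m\le n^\delta$. With probability tending to 1 over $f$, the algorithm converts $f$ and any 3-CNF formula with at most*

$$N(n):=\delta\,m\log(\log n/\log m)$$

*variables into a strictly feasible completion, a level, and a tolerance, of height at most $n^C$. The answer is yes if the formula is satisfiable and no otherwise.*

*Proof* Take $\delta\le1/144$. Let $L$ be the largest power of two with $m^{9L^2}\le n$, and let $D:=3L$. Then $L\ge4$ and (2) holds. By maximality, $\log n/\log m<36L^2\le L^5$. So, for $k=\lfloor\delta_1m\rfloor$ and small $\delta$, we have $(k-1)\log_2L\ge N(n)$. Now apply Lemmas 1–3. $\square$

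Because of strict feasibility and the ball constraint, these instances satisfy Assumptions 1–3 of [1].

*Proof of Theorem 1(b)* Given a formula with $N$ variables, where $N$ is large, take the least admissible $n$ with $N(n)\ge N$. The assumptions on $m(n)$ give $N(n)=O(N)$. Also $N(n)/\log n\to\infty$, as one sees by treating $m\le\log^2n$ and $m>\log^2n$ separately. Thus $n^{O(1)}=2^{o(N)}$.

Sample $f$ in time $n^{O(1)}$, up to total variation error $o(1)$, by normalizing approximate Gaussian vectors. Apply Theorem 2 and run the supposed algorithm. This decides the formula in time $2^{o(N)}$ with error probability at most $1/5+o(1)$, contradicting rETH. $\square$

## 4 Matching upper bounds

*Proof of Theorem 1(a)* Choose a constant $\vartheta<\theta$ with $\sin^m\vartheta\ge n^{-1+\varepsilon/2}$. The sphere has a net of angular mesh $(\theta-\vartheta)/2$ and size $e^{O(m)}=n^{O(1)}$. By (7), with probability tending to 1, every net point is within angle $\vartheta$ of some $\phi_j$.

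On this event, let $\gamma\ne0$ and let $j$ minimize $\gamma^Tf_j$. Then $f_j$ makes an angle smaller than $\theta$ with $-\gamma$. One of $\pm d_j$ makes an angle smaller than $\pi/2-\theta$ with $f_j$, so $\gamma^Td_j\ne0$.

Suppose the relaxation is strictly feasible. Let $(\gamma,\mu)$ be optimal dual multipliers, where $\gamma_0=1$ and $\mu$ belongs to the ball. Dual feasibility requires $\gamma^Tf_j+\mu\ge0$, with equality only if $\gamma^Td_j=0$. Hence all these inequalities are strict, and complementary slackness gives $X=xx^T$.

Finally, compute to within $\zeta/4$ the minimum, over the relaxed variables, of the largest violation of the $m+2$ inequalities. This convex problem can be solved in polynomial time by the ellipsoid method. Its value is at most 0 in the yes case. If its value is below $\zeta$, then the relaxation with right-hand sides increased by $\zeta$ is strictly feasible and hence exact, which excludes the no case. $\square$

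For the range above the threshold, take $K=m+1$ in $(\dagger)$, and put $\ell_j:=(d_j,0)$ and $\beta:=(t,b,\rho^2)$. The inequalities in (1) become $q(x)\le\beta$. For $\lambda\in\mathbb R^{m+2}$, write $r_j(\lambda):=\lambda^Th_j$.

**Lemma 4** *Let $m^*\le m\le n$. With probability tending to 1, every $\lambda$ in the standard simplex for which at most $m+2$ of the $r_j(\lambda)$ are negative has at most $m^2$ indices with $r_j(\lambda)\le m^{-2}$.*

*Proof* Take an $m^{-2}$-net of the simplex with $e^{O(m\log m)}$ points. A counterexample yields a net point $(\gamma,\mu)$ such that at most $m+2$ of the numbers $\mu+\gamma^T\phi_j$ are below $-3m^{-2}$, while more than $m^2$ are at most $3m^{-2}$. This forces $\mu<2/3$, and so $\|\gamma\|\ge1/(3\sqrt{m+1})$.

Fix a net point with $\mu<2/3$. Put $s:=\mu/\|\gamma\|$ and $h:=3m^{-2}/\|\gamma\|\le1/m$. The two counts are binomial, with success probabilities $p_1:=\operatorname{Prob}(Y>s+h)$ and $p_2:=\operatorname{Prob}(Y\ge s-h)$.

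If $np_2\le m^2/(2e)$, then the second count exceeds $m^2$ with probability at most $2^{-m^2}$. Otherwise $p_2>1/n\ge\sin^m\theta$, so (7) gives $s-h<\cos\theta$. Then (8) gives $np_1=\Omega(m^2)$, and the first count is at most $m+2$ with probability $e^{-\Omega(m^2)}$. A union bound completes the proof. $\square$

We use the following result [5, Theorem 1.2 and Corollary 1.6]. Let $p$ be an integer polynomial of degree $d$ in $s$ variables, and let $Q_1,\dots,Q_s$ be integer polynomials of degree at most two in $N$ variables. One can decide whether $p(Q_1,\dots,Q_s)$ has a real zero using $(dN)^{O(s)}$ arithmetic operations. The numbers involved have bit size at most $(dN)^{O(s)}$ times that of the input.

**Theorem 3** *Let $m^*\le m\le n$. There is a deterministic algorithm that runs in time $(m\log\Lambda)^{O(m)}B^{O(1)}$ on inputs of height $\Lambda$ and encoding length $B$. With probability tending to 1 over $f$, it answers correctly for all rational $d,b,\rho^2,t,\zeta$, whether or not the angle condition holds.*

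*Proof* Enumerate the $m^{O(m)}$ points $\lambda^\circ$ of the simplex whose coordinates are multiples of $m^{-4}$. For each, let $J:=\{j:r_j(\lambda^\circ)\le m^{-2}/2\}$, and skip $\lambda^\circ$ if $|J|>m^2$. For $j\notin J$, substitute for $x_j$ the polynomial

$$x_j(\lambda):=-\frac{\lambda^T\ell_j}{r_j(\lambda^\circ)}\sum_{s=0}^E\Big(1-\frac{r_j(\lambda)}{r_j(\lambda^\circ)}\Big)^s,$$

where $E=O(\log\Lambda)$ is sufficiently large. Test whether $q(x)\le\beta+\zeta\mathbf 1$ has a real solution in the unknowns $\lambda$ and $x_j$, $j\in J$. Answer yes if any test is positive.

To perform a test, add a squared slack variable to each inequality and sum the squares of the resulting equations. This gives a polynomial of degree $O(E)$ in $m+2$ quadratics and the $m+2$ coordinates of $\lambda$. There are $O(m^2)$ underlying variables. After clearing denominators, the quoted result gives the stated running time.

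A positive test supplies a point with violation at most $\zeta$, so the algorithm is correct in the no case. In the yes case, let $x^*$ minimize

$$\frac1\kappa\log\sum_i\exp\big(\kappa(q_i(x)-\beta_i)\big),\qquad\kappa:=\frac{2\log(m+2)}\zeta.$$

The ball coordinate makes this function coercive, and $q(x^*)\le\beta+(\zeta/2)\mathbf 1$. Let $\lambda^*$ be the vector of exponentials at $x^*$, normalized to sum to 1. Stationarity gives

$$r_j(\lambda^*)x_j^*+\lambda^{*T}\ell_j=0\qquad\forall\,j.$$

On the kernel of the Jacobian of $q$ at $x^*$, the Hessian form equals $2\operatorname{Diag}(r_j(\lambda^*))$. This kernel has codimension at most $m+2$, so at most $m+2$ of the $r_j(\lambda^*)$ are negative.

Some $\lambda^\circ$ is within $m^{-3}$ of $\lambda^*$. On the event of Lemma 4, it is not skipped. For $j\notin J$ we have $|1-r_j(\lambda^*)/r_j(\lambda^\circ)|\le1/2$, and therefore

$$|x_j(\lambda^*)-x_j^*|\le2^{-E}|x_j^*|.$$

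Since $\|x^*\|^2\le\Lambda+1$, the substitution changes each coordinate of $q(x^*)$ by at most $2^{-E}\Lambda^{O(1)}\le\zeta/2$. Hence the test at $\lambda^\circ$ is positive. $\square$

Theorem 1(c) follows because $\Lambda,B\le n^C$ and $\log n=O(m)$.

**Remark** Without the angle condition, the complexity under rETH is $n^{\Theta(\log\log n)}$ for $m=\lceil\alpha\log_2n\rceil$ and every rational $\alpha>0$. To see this, apply Theorem 1 with $\theta$ small.

**Remark** The lower bound relies on choosing the completion after seeing $f$. In the hard instances, the constraints numbered $i\ge K$ are redundant and serve only to meet the angle condition. We make no hardness claim when $d$ is Gaussian or when $b$ is independent of $f$. The exponents in Theorem 1(b) and (c) are shown to match only for polylogarithmic $m$.
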